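\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\title[Graph completions with area]{Graph completions with area and the variation threshold for limit solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Cauchy problem
$$\dot x=f(t,x,u,v)+\sum_{\alpha=1}^m g_\alpha(x)\dot u_\alpha,\qquad x(a)=\bar x,$$
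with $u$ ranging in a compact set $U$. Aronna and Rampazzo proved that the pointwise limits of trajectories whose inputs have equibounded variation are exactly the graph completion solutions. We replace the total variation by a quadratic functional $Q$, the integral of the truncated variation over all truncation levels. A bound on $Q$ is weaker than a bound on the $p$-variation for any $p<2$.

Let $U$ have the Whitney property and be the closure of its interior. We prove the following. i) For $\C^{1,1}$ fields, the limits of equibounded trajectories with $Q$-bounded inputs are exactly the graph completion solutions of a system with one additional control for each bracket $[g_\alpha,g_\beta]$. ii) For smooth noncommuting fields, the equivalence without additional controls extends to the $\Phi$-variation, with $\Phi$ convex, if and only if $\int_0^1 r\,\Phi(r)^{-1}dr<\infty$. iii) For smooth fields, if this integral diverges, brackets of every length $\ge2$ are generated by perturbations of the input with arbitrarily small $\Phi$-variation. When $U$ is convex and these brackets factorize the state space globally, we deduce that limit solutions coincide with looping solutions. In that setting this proves a conjecture of Aronna and Rampazzo.
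\end{abstract}

\maketitle

\section{Introduction}

\subsection{Limit solutions beyond bounded variation}

The impulsive control system
\begin{align}
\label{E}\tag{E} \dot x&=f(t,x,u,v)+\sum_{\alpha=1}^m g_\alpha(x)\dot u_\alpha,\qquad t\in[a,b],\\
\label{IC}\tag{IC} x(a)&=\bar x,
\end{align}
has a Carath\'eodory solution when $u:[a,b]\to U$ is absolutely continuous and $v:[a,b]\to V$ is measurable. For a measurable, everywhere defined input $u$, Aronna and Rampazzo \cite{AR} defined solutions by approximation. We recall their definition and add two classes to it. The functional $Q$ and the $\Phi$-variation seminorm $\|\cdot\|_\Phi$ are defined in Subsection~\ref{notation}.

\begin{definition}\label{limdef}
Let $\bar x$, $u$, $v$ be given, and let $x:[a,b]\to\R^n$.
\begin{enumerate}
\item $x$ is a \emph{limit solution} if for each $\tau\in[a,b]$ there are inputs $u_k\in AC([a,b];U)$ such that the Carath\'eodory solutions $x_k$ associated with $(\bar x,u_k,v)$ are equibounded, and $(u_k,x_k)\to(u,x)$ in $L^1$ and at the instants $a$ and $\tau$.\footnote{Convergence at $a$ is not written in \cite{AR}, but it is needed for uniqueness already for $\dot x=\dot u$. In \cite{MS2} one imposes $u_k(a)=u(a)$. For simple limit solutions our definition is that of \cite{AR}.}
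\item $x$ is a \emph{simple} limit solution if one sequence $(u_k)$ serves for all $\tau$.
\item A simple limit solution is \emph{$Q$-simple} if this sequence can be chosen with $\sup_kQ(u_k)<\infty$. It is \emph{$\Phi$-simple} if it can be chosen with $\sup_k\|u_k\|_\Phi<\infty$.
\end{enumerate}
\end{definition}

The definition gives no equation for $x$, so one looks for representation theorems. The commutative case is well understood \cite{BR91,AR}. For noncommuting fields, the closest results known to us are the following.

\begin{itemize}
\item[(i)] \emph{Bounded variation.} The main theorem of \cite{AR} (Theorem 4.2 there) concerns $\Phi(r)=r$. It identifies the corresponding \emph{BV simple} limit solutions with a single-valued version of the graph completion solutions of \cite{BR88}. Motta and Sartori extended it to variations that blow up only at the final time \cite{MS1}, and to fields $g_\alpha$ depending on $v$ \cite{MS2}.
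\item[(ii)] \emph{Bounded $p$-variation.} Samsonyuk and Staritsyn \cite{SS} studied impulsive relaxations in this class through a discontinuous time change. For $p<2$, Chevyrev, Korepanov and Melbourne \cite{CKM} proved continuity of the solution map on decorated paths, which play the role of graph completions. For $p\ge2$ there is the theory of rough paths \cite{Lyons,FV}, also with jumps \cite{CF}. There the iterated integrals of the input are part of the data, and the bounds are imposed on them as well.
\item[(iii)] \emph{No bound.} Oscillating inputs generate motions along Lie brackets \cite{KJ,SL}. Bressan and Rampazzo \cite{BR94} factored out these motions and proved a density theorem for the resulting quotient system. It is conjectured in \cite[\S6.1]{AR} that the solutions obtained in this way, by \emph{looping controls}, are limit solutions, and probably simple ones.
\end{itemize}

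Our aim is to find how far the equivalence in (i) extends under bounds on the inputs alone, and what replaces it afterwards. The answer depends on the order of a supremum and an integral. Taking suprema over partitions $(t_i)$ and writing $\Delta_iu=u(t_{i+1})-u(t_i)$, we have
\begin{align*}
Q(u)&:=\int_0^\infty\sup\sum_i(|\Delta_iu|-\delta)_+\,d\delta,\\
\tfrac12\sup\sum_i|\Delta_iu|^2&=\sup\int_0^\infty\sum_i(|\Delta_iu|-\delta)_+\,d\delta .
\end{align*}
We prove three facts.

\begin{itemize}
\item[a)] \emph{(Representation at the critical level.)} Let the $g_\alpha$ be $\C^{1,1}$, and let $U$ be a Whitney set equal to the closure of its interior. Then the $Q$-simple limit solutions are exactly the graph completion solutions \emph{with area} whose completion has finite $Q$ (Theorem~\ref{critical}). The area is a new Lipschitz control acting along the brackets $[g_\alpha,g_\beta]$. No longer bracket occurs. This is our main result. It covers the Heisenberg part of \cite[Example 2.1]{AR}, which no graph completion without area represents.
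\item[b)] \emph{(The exact threshold.)} Let the $g_\alpha$ be smooth and noncommuting, and let $U$ be a Whitney set with nonempty interior. Then the theorem of \cite{AR} holds with the $\Phi$-variation in place of the total variation if and only if $\int_0^1r\,\Phi(r)^{-1}dr<\infty$ (Theorems~\ref{sub} and~\ref{sharp}).
\item[c)] \emph{(Beyond the threshold.)} For smooth fields, if the integral diverges, as it does for the $2$-variation, then brackets of all lengths $\ge2$ can be followed at arbitrarily small cost (Theorem~\ref{free}). If $U$ is convex with nonempty interior and the factorization of \cite{BR94} is global, we determine all limit, simple and $\Phi$-simple solutions (Theorem~\ref{looping}). This settles the conjecture in (iii) in that setting.
\end{itemize}

Several tools are adapted from earlier work. The integral condition in b) is equivalent to Young's condition for Stieltjes integrability \cite{Young}, whose sharpness for integrals is due to Le\'sniewicz and Orlicz \cite{LO}. Lemma~\ref{young} is a variant of \L ochowski's inequality for the truncated variation \cite{Lo}, and its proof follows his method. For critical Young integration in Besov spaces see \cite{FS}. Our remainder estimates follow Davie \cite{Davie} and Gubinelli \cite{Gub}. That an area defect produces a bracket drift is classical \cite{KJ,SL,FV}. Lacunary loops with small $2$-variation and large area appear in \cite{Yang}, and the induction in Theorem~\ref{free} is a Lie extension argument as in \cite{AS}. What we add is the two-sided descriptions in a)--c). We prove the tools in the form we need.

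Section~\ref{areaSec} begins with an example and states the representation theorems. Section~\ref{superSec} treats the divergent case. The proofs are in Sections~\ref{proofs1} and~\ref{proofs2}, and Section~\ref{open} lists what remains open.

\subsection{Notation}\label{notation}

For a compact interval $J=[J^-,J^+]$ and a map $w$, we write $|J|$ for the length, $\Delta_Jw:=w(J^+)-w(J^-)$, and $\osc_Jw:=\diam w(J)$. ``Increasing'' is meant in the weak sense. Families $(J_i)$ are always finite and nonoverlapping. A finite function $\rho\ge0$ of intervals is \emph{superadditive} if $\sum\rho(J_i)\le\rho(J)$ whenever all $J_i\subset J$. The letter $C$ denotes constants that may change from line to line.

For a convex $\Psi:[0,\infty[\to[0,\infty[$ with $\Psi(0)=0$, set
$$\Var_\Psi(w;J):=\sup\Big\{\sum_i\Psi(|\Delta_{J_i}w|):\ J_i\subset J\Big\}.$$
We omit $J$ when it is the whole domain. The choice $\Psi(r)=r$ gives the total variation $\Var$, and $\Psi(r)=(r-\delta)_+$ gives the \emph{truncated variation} $T_\delta$.

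A \emph{gauge} $\Phi$ is such a convex function which is positive on $]0,\infty[$. It defines a seminorm and a decreasing function,
$$\|w\|_\Phi:=\inf\{\kappa>0:\Var_\Phi(w/\kappa)\le1\},\qquad \lambda(r):=r/\Phi(r).$$
For $\Phi(r)=r^p$ this is the usual $p$-variation seminorm.

A \emph{modulus} is a continuous, concave, strictly increasing $\omega:[0,\infty[\to[0,\infty[$ with $\omega(0)=0$. We set
$$Q_\omega(w;J):=\int_0^\infty T_\delta(w;J)\,d\omega(\delta),\qquad Q(w;J):=\int_0^\infty T_\delta(w;J)\,d\delta .$$
The functionals $\Var_\Psi$ and $Q_\omega$ are superadditive in $J$, invariant under increasing homeomorphisms of the parameter, and sequentially lower semicontinuous under pointwise convergence. Also $T_\delta(w;J)=0$ for $\delta\ge\osc_Jw$. The following facts come directly from the definitions:
\begin{gather}
\tfrac12\sum_i|\Delta_{J_i}w|^2\le Q(w;J)\le\osc_Jw\cdot\Var(w;J)\qquad(J_i\subset J),\label{P1}\\
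Q(cw)=c^2Q(w),\qquad Q(w_1+w_2+w_3)\le3\sum_{i=1}^3Q(w_i),\label{P2}\\
\sum_iQ_\omega(w;J_i)\le\int_0^\eps T_\delta(w)\,d\omega(\delta)\quad\text{if }\max_i\osc_{J_i}w\le\eps,\label{P3}\\
T_\delta(w)\le\kappa\lambda(\delta/\kappa)\ \text{ and }\ \osc w\le\kappa\Phi^{-1}(1)\quad\text{if }\|w\|_\Phi\le\kappa.\label{P4}
\end{gather}
For \eqref{P2} use $T_\delta(\sum w_i)\le\sum T_{\delta/3}(w_i)$. For \eqref{P4} note that $d\le\kappa\lambda(\delta/\kappa)\Phi(d/\kappa)$ when $d>\delta$.

\subsection{Standing hypotheses}

The sets $U\subset\R^m$ and $V\subset\R^l$ are compact. The drift $f$, defined on $[a,b]\times\R^n\times\R^m\times V$, is measurable in $t$, continuous in $(x,u,v)$, and locally Lipschitz in $(x,u)$ uniformly in $(t,v)$. The matrix $g=(g_1,\dots,g_m)$ is $\C^1$, and $|f|+|g|\le C(1+|x|+|u|)$. We set $[g_\alpha,g_\beta]:=Dg_\beta\,g_\alpha-Dg_\alpha\,g_\beta$.

We fix $v$ and write $F(t,x,u):=f(t,x,u,v(t))$. After a change on a null set of times, $F$ is Borel.

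We say that $g\in\C^{1,\omega}$ if on each ball $|Dg(x)-Dg(x')|\le C\omega(|x-x'|)$. For $\omega(r)=r$ we write $\C^{1,1}$. Every $\C^1$ map belongs to some $\C^{1,\omega}$. ``Smooth'' means $\C^\infty$.

We call $U$ a \emph{Whitney set} if, for some $M\ge1$, any two points $p,q\in U$ are joined in $U$ by an absolutely continuous arc of length at most $M|p-q|$. We call such arcs \emph{Whitney arcs}. Convex bodies and closures of bounded Lipschitz domains are Whitney sets equal to the closure of their interior.

\section{Graph completions with area}\label{areaSec}

\subsection{An example}

\begin{example}
Let $U$ be the closed disk of radius $2$ centered at $0\in\R^2$, and consider on $[0,1]$ the system
$$\dot x_1=\dot u_1,\qquad\dot x_2=\dot u_2,\qquad\dot x_3=x_2\dot u_1-x_1\dot u_2,\qquad x(0)=0.$$
Here $[g_1,g_2]=-2\,\partial/\partial x_3$. The simple limit solutions for $u\equiv0$ have the form $(0,0,h)$ with $h(0)=0$.

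The inputs $u_k=k^{-1/2}(\cos kt-1,\sin kt)$ of \cite[Example 2.1]{AR} give $h(t)=-t$. Their $p$-variations diverge for each $p<2$, whereas $Q(u_k)\le2$ by \eqref{P1}. The results below give the following picture.
\begin{itemize}
\item Under a bound on the $p$-variation with $p<2$, the only continuous $h$ that occurs is $h=0$ (Theorem~\ref{sub} and Lemma~\ref{constant}).
\item Under a bound on $Q$, exactly the functions $h$ of bounded variation occur (Theorem~\ref{critical}). Necessity follows from \eqref{dom} below. For sufficiency take $\ph=0$, and let $(\ph_0,-2A_{12})$ be a Lipschitz completion of the graph of $h$.
\item Under a bound on the $2$-variation, exactly the bounded functions $h$ of Baire class one occur (Theorem~\ref{looping}).
\end{itemize}
\end{example}

\subsection{The space-time system}

For a continuous $\ph$, the integral $\int_Jh\,d\ph$ is the limit of the sums $\sum h(J_i^-)\Delta_{J_i}\ph$ over partitions of $J$ whose mesh tends to zero. We say that $h$ is \emph{dominated} by $\ph$ if there are $K>0$ and a superadditive $\rho$ such that
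\begin{equation}\label{dom}
|\Delta_Jh|\le K|\Delta_J\ph|+\rho(J)\quad\text{for all }J.
\end{equation}
We shall see that the integral exists whenever $h$ is dominated by $\ph$ and $Q(\ph)<\infty$.

\begin{definition}
A \emph{graph completion} of $u$ with \emph{clock} $\sigma:[a,b]\to[0,1]$ is a continuous map $(\ph_0,\ph):[0,1]\to[a,b]\times U$, with $\ph_0$ increasing and Lipschitz, such that
$$\sigma(a)=0,\qquad\sigma(b)=1,\qquad(\ph_0,\ph)(\sigma(t))=(t,u(t))\quad\text{for all }t.$$
An \emph{area control} is a Lipschitz map $A$ from $[0,1]$ to the skew-symmetric $m\times m$ matrices, with $A(0)=0$.
\end{definition}

The normalization of the clock at the endpoints is that of \cite{MS1}. The space-time system is
\begin{equation}\label{ST}
\begin{split}
y(s)=\bar x&+\int_0^sF(\ph_0,y,\ph)\,\ph_0'\,dr+\int_0^sg(y)\,d\ph\\
&+\sum_{\alpha<\beta}\int_0^s[g_\alpha,g_\beta](y)\,A_{\alpha\beta}'\,dr .
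\end{split}
\end{equation}
A \emph{solution} is a continuous map $y:[0,1]\to\R^n$, dominated by $\ph$, such that $\int_Jg(y)\,d\ph$ exists for all $J$ and \eqref{ST} holds. When $\ph$ has bounded variation, domination follows from the equation.

\begin{definition}
A map $x$ is a \emph{graph completion (g.c.) solution with area} for $(\bar x,u,v)$ if $x=y\circ\sigma$, where $y$ solves \eqref{ST} for a graph completion of $u$ with clock $\sigma$ and for some area control $A$. If $A=0$, we call $x$ a \emph{g.c. solution without area}.
\end{definition}

\subsection{Equivalence with limit solutions}

\begin{theorem}\label{critical}
Let $\bar x$, $u$, $v$ be given.
\begin{itemize}
\item[(i)] Every $Q$-simple limit solution is a g.c. solution with area, for a completion with $Q(\ph)<\infty$.
\item[(ii)] Let $g\in\C^{1,1}$, and let $U$ be a Whitney set equal to the closure of its interior. Then, conversely, every g.c. solution with area for a completion with $Q(\ph)<\infty$ is a $Q$-simple limit solution.
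\end{itemize}
\end{theorem}

Under a slightly stronger bound the area disappears.

\begin{theorem}\label{sub}
Let $U$ be a Whitney set, let $g\in\C^{1,\omega}$, and let $\Phi$ be a gauge with
\begin{equation}\label{Y}
\int_0^1\frac{r}{\Phi(r)}\,d\omega(r)<\infty .
\end{equation}
Then $x$ is a $\Phi$-simple limit solution if and only if it is a g.c. solution without area, for a completion with $\|\ph\|_\Phi<\infty$.
\end{theorem}

Both theorems are proved in Section~\ref{proofs1}.

\begin{remark}
For $\Phi(r)=r$, condition \eqref{Y} holds for every $\omega$, and the completion can be reparametrized to be Lipschitz. This is \cite[Theorem 4.2]{AR}. The Whitney property is not needed in this case, since one can take $\ph_k=\ph$ in the proof.

For a Whitney set, Theorem~\ref{sub} goes further for every $\C^1$ system. Indeed, $\Phi(r)=\int_0^r\sqrt\omega$ is $o(r)$, and it satisfies \eqref{Y} because $\lambda\le2/\sqrt\omega$. For $\C^{1,1}$ fields one can take $\Phi(r)=r^p$ with $1\le p<2$, or $\Phi(r)=r^2|\log r|^\theta$ near $0$ with $\theta>1$.
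\end{remark}

\section{The supercritical case}\label{superSec}

We call a gauge \emph{supercritical} if $\int_0^1r\,\Phi(r)^{-1}dr=\infty$. Examples are $r^p$ with $p\ge2$, and gauges equal to $r^2|\log r|$ near $0$. The results of this section are proved in Section~\ref{proofs2}.

\subsection{Brackets of arbitrary length}

\begin{theorem}\label{free}
Let $g$ be smooth and $\Phi$ supercritical. Let $u$ be Lipschitz with values in the interior of $U$. Let $B_1,\dots,B_N$ be iterated brackets of the $g_\alpha$ of length at least $2$, and let $w_1,\dots,w_N\in L^\infty([a,b])$. Suppose that $x$ solves on $[a,b]$
$$\dot x=F(t,x,u)+g(x)\dot u+\sum_{i=1}^Nw_i(t)B_i(x),\qquad x(a)=\bar x .$$
Then there are Lipschitz inputs $u_k:[a,b]\to U$, with $u_k(a)=u(a)$ and $\|u_k-u\|_\Phi\to0$, whose Carath\'eodory solutions converge uniformly to $x$.
\end{theorem}

No rank condition is assumed here. As a consequence, the threshold is the same for every smooth noncommutative system.

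\begin{theorem}\label{sharp}
Let $g$ be smooth, with $[g_\alpha,g_\beta]\not\equiv0$ for some $\alpha,\beta$. Let $U$ be a Whitney set with nonempty interior. For a gauge $\Phi$ the following are equivalent.
\begin{itemize}
\item[(i)] For all $\bar x$ and $u$, the $\Phi$-simple limit solutions are exactly the g.c. solutions without area for completions with $\|\ph\|_\Phi<\infty$.
\item[(ii)] $\int_0^1r\,\Phi(r)^{-1}dr<\infty$.
\end{itemize}
\end{theorem}

\subsection{Looping solutions}

The next hypothesis is a global form of the factorization in \cite{BR94}.

\medskip
\noindent\textbf{Hypothesis (F).} The fields $g_\alpha$ are smooth. There is a smooth diffeomorphism $x\mapsto(x^1,x^2)$ of $\R^n$ onto $\R^{n_1}\times\R^{n_2}$ such that, in these coordinates, the brackets of length $\ge2$ span $\{0\}\times\R^{n_2}$ at every point.
\medskip

The cases $n_1=0$ and $n_2=0$ are allowed. We work in these coordinates, and superscripts denote components. If $B$ is a bracket of length $\ge2$, then $0=[g_\alpha,B]^1=-Dg_\alpha^1\,B$. Hence $g_\alpha^1$ depends on $x^1$ only. The fields $g^1_\alpha$ commute, and they are complete, being projections of complete fields.

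For $u\in\R^m$ let $E_u:=e^{u_1g_1^1}\circ\dots\circ e^{u_mg_m^1}$ be the composition of their flows, and put
$$H(t,x,u):=DE_{-u}(x^1)\,F^1(t,x,u).$$
For absolutely continuous $u$, the equation for $x^1$ in \eqref{E}--\eqref{IC} is equivalent to
\begin{equation}\label{loop}
E_{-u(t)}(x^1(t))=E_{-u(a)}(\bar x^1)+\int_a^tH(r,x(r),u(r))\,dr\quad\text{for all }t .
\end{equation}
This is the quotient system, in which $x^2$ acts as an ordinary control. It makes sense for measurable $u$.

\begin{definition}
A \emph{looping solution} for $(\bar x,u,v)$ is an everywhere defined, measurable, essentially bounded map $x$ that satisfies $x(a)=\bar x$ and \eqref{loop}.
\end{definition}

\begin{theorem}\label{looping}
Assume {\rm(F)}, and let $U$ be convex with nonempty interior. Let $u:[a,b]\to U$ be measurable and $\Phi$ supercritical. Then a map $x$ is
\begin{itemize}
\item[(i)] a limit solution if and only if it is a looping solution;
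\item[(ii)] a simple limit solution if and only if it is a bounded looping solution and $(u,x)$ is of Baire class one;
\item[(iii)] a $\Phi$-simple limit solution if and only if it is a simple limit solution and $\|u\|_\Phi<\infty$.
\end{itemize}
\end{theorem}

In this setting, therefore, a supercritical bound on the approximating inputs restricts $u$ but places no further restriction on $x$.

\section{Proofs of Theorems \ref{critical} and \ref{sub}}\label{proofs1}

\subsection{An estimate for Riemann sums}

\begin{lemma}\label{young}
Let $\ph:I\to\R^m$ be continuous, and let $h$ be a matrix-valued map on $I$. Suppose that, for a modulus $\omega$ and superadditive $\rho_1,\rho_2$,
$$|\Delta_Jh|\le\omega\big(|\Delta_J\ph|+\rho_1(J)\big)+\rho_2(J)\quad\text{for all }J\subset I .$$
Put $D:=\osc_I\ph$. Then every partition $(J_i)$ of $I$ satisfies
$$\Big|\sum_i\big(h(J_i^-)-h(I^-)\big)\Delta_{J_i}\ph\Big|\le96\big[Q_\omega(\ph;I)+\omega(D)\rho_1(I)+D\rho_2(I)\big].$$
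\end{lemma}

\begin{proof}
We may assume $D>0$. Restrict all maps to the finite set of partition points, and call the sum $\mathcal B(h,\ph)$. This form is bilinear and vanishes if either argument is constant. Directly, and after summation by parts,
$$|\mathcal B(h,\ph)|\le\min\{\osc h\cdot\Var\ph,\ \Var h\cdot\osc\ph\}.$$

Given a finite sequence $w$ and $\delta>0$, define $w^{(\delta)}$ as follows. It starts at the first value of $w$, and it is reset to the current value of $w$ whenever the two differ by more than $2\delta$. Then $\osc(w-w^{(\delta)})\le4\delta$. Each jump has size $d>2\delta$, so $d\le2(d-\delta)$, and hence $\Var w^{(\delta)}\le2T_\delta(w)$.

For $j\ge0$ put $\eta_j:=2^{-j}\omega(D)$, $\delta_j:=\omega^{-1}(\eta_j)$ and $\tau_j:=T_{\delta_j}(\ph;I)$. Then $\tau_0=0$. By concavity, $\delta_{j+1}\le\delta_j/2$ and $\omega(r)\le\eta_j+(\eta_j/\delta_j)(r-\delta_j)_+$. Therefore
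$$T_{\eta_j}(h)\le\theta_j:=\frac{\eta_j}{\delta_j}\big(\tau_j+\rho_1(I)\big)+\rho_2(I).$$
Both $\tau_j$ and $\theta_j$ increase with $j$.

Let $\ph^j:=\ph^{(\delta_j)}$, $h^j:=h^{(\eta_j)}$ and $\mathcal B_j:=\mathcal B(h-h^j,\ph-\ph^j)$. Then $\mathcal B_j\to0$. Since $\ph^0$ is constant, $\mathcal B(h,\ph)=\mathcal B(h^0,\ph)+\mathcal B_0$. Moreover,
$$\mathcal B_j-\mathcal B_{j+1}=\mathcal B(h-h^j,\ph^{j+1}-\ph^j)+\mathcal B(h^{j+1}-h^j,\ph-\ph^{j+1}),$$
which has norm at most $16\eta_j\tau_{j+1}+16\theta_{j+1}\delta_{j+1}$. Adding these bounds to $|\mathcal B(h^0,\ph)|\le2\theta_0D$, we get
$$|\mathcal B(h,\ph)|\le48\sum_{j\ge1}\eta_j\tau_j+18\,\omega(D)\rho_1(I)+18\,D\rho_2(I).$$
Finally, $\eta_j\tau_j\le2\int_{\delta_{j+1}}^{\delta_j}T_\delta(\ph;I)\,d\omega(\delta)$.
\end{proof}

Let $\ph:[0,1]\to\R^m$ be continuous with $Q(\ph)<\infty$, and let $h$ satisfy \eqref{dom}. Consider a partition on whose cells $\osc\ph\le\eps$. By the lemma with $\omega(r)=Kr$ and by \eqref{P3}, refining the partition changes the Riemann sum by at most
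$$96\Big(K\int_0^\eps T_\delta(\ph)\,d\delta+\eps\rho([0,1])\Big).$$
Hence $\int_Jh\,d\ph$ exists for every $J$, and
\begin{equation}\label{int}
\Big|\int_J\big(h-h(J^-)\big)\,d\ph\Big|\le96\big[KQ(\ph;J)+\rho(J)\osc_J\ph\big].
\end{equation}

In particular we can define the matrices
$$S[\ph]_{\alpha\beta}(s):=\int_0^s\ph_\alpha\,d\ph_\beta,\qquad X[\ph]_{\alpha\beta}(J):=\int_J\big(\ph_\alpha-\ph_\alpha(J^-)\big)\,d\ph_\beta .$$
They satisfy
\begin{equation}\label{X}
\Delta_JS[\ph]=\ph(J^-)\otimes\Delta_J\ph+X[\ph](J),\qquad|X[\ph](J)|\le CQ(\ph;J).
\end{equation}
By \eqref{P1} and \eqref{P3}, $\sum|\Delta_{J_i}\ph|^2$ tends to $0$ with the mesh. Consequently
\begin{equation}\label{sym}
S[\ph]+S[\ph]^{\top}=\ph\otimes\ph-\ph(0)\otimes\ph(0).
\end{equation}

We call a uniformly bounded sequence of continuous paths $\ph_k$ \emph{tight} if
$$\sup_kQ(\ph_k)<\infty\qquad\text{and}\qquad\lim_{\eta\to0}\ \sup_k\sup_{|J|\le\eta}Q(\ph_k;J)=0 .$$
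In that case $(\ph_k)$ and $(S[\ph_k])$ are equicontinuous, by \eqref{P1} and \eqref{X}.

\begin{lemma}\label{nodefect}
Let continuous paths $\ph_k$ converge uniformly to $\ph$. Suppose that $T_\delta(\ph_k)\le N(\delta)$ for all $k$ and $\delta$, where $N$ is integrable on bounded subsets of $]0,\infty[$. Then $(\ph_k)$ is tight and $S[\ph_k]\to S[\ph]$ pointwise.
\end{lemma}

\begin{proof}
Tightness follows from \eqref{P3} and equicontinuity. By lower semicontinuity, $T_\delta(\ph)\le N(\delta)$. Take a partition of $[0,s]$ on whose cells all the paths oscillate by at most $\eps$. By \eqref{X} and \eqref{P3}, $S[\ph_k](s)$ and $S[\ph](s)$ differ from their Riemann sums by at most $C\int_0^\eps N$. These sums converge as $k\to\infty$, and $\eps$ is arbitrary.
\end{proof}

\subsection{Uniqueness and closure for the space-time system}

In this subsection we assume that $F$ and $g$ vanish for $x$ outside a ball. In each application this is arranged by multiplying them by a smooth cutoff, equal to $1$ near the trajectories under study. The set $U$ plays no role here. For an interval function $R$ we put
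$$\langle R\rangle(J):=\sup\Big\{\sum_i|R(J_i)|:\ J_i\subset J\Big\}.$$
This function is superadditive when it is finite.

\begin{proposition}\label{unique}
Let $g\in\C^{1,\omega}$ and $Q_\omega(\ph)<\infty$. Assume that $A=0$ or that $\omega(r)=r$. Then \eqref{ST} has at most one solution.
\end{proposition}

\begin{proof}
On bounded intervals $\omega'$ is bounded below by a positive constant. So $Q(\ph)<\infty$, and $r\le C\omega(r)$ for bounded $r$. Under either assumption, the Lebesgue integrands in \eqref{ST} are bounded and Lipschitz in $y$.

Let $y,z$ be two solutions, both satisfying \eqref{dom} with the same $\rho$. Put
$$e:=y-z,\qquad h:=g(y)-g(z),\qquad R(J):=\Delta_Je-h(J^-)\Delta_J\ph .$$
Applying \eqref{int} to $g(y)$ and $g(z)$ shows that $\langle R\rangle$ is finite. It suffices to prove that $e(s_0)=0$, with $s_0<1$, implies $e=0$ on some interval $I=[s_0,s_1]$ with $s_1>s_0$. Let $\mu:=\max_I|e|$ and $D:=\osc_I\ph$, and suppose $\mu>0$.

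We have $h=\big(\int_0^1Dg(z+\theta e)\,d\theta\big)e$. For $J\subset I$ we also have $|\Delta_Je|\le C\mu|\Delta_J\ph|+\langle R\rangle(J)$. Hence, with constants independent of $I$,
\begin{align*}
|\Delta_Jh|&\le C|\Delta_Je|+C\mu\,\omega(|\Delta_Jy|+|\Delta_Jz|)\\
&\le C\mu\,\omega\big(|\Delta_J\ph|+\rho(J)\big)+C\langle R\rangle(J).
\end{align*}
Lemma~\ref{young}, with the modulus $C\mu\omega$, and the equation give
$$|R(J)|\le C\mu\big[|J|+Q_\omega(\ph;J)+\omega(D)\rho(J)\big]+CD\langle R\rangle(J).$$
The right-hand side is superadditive, so it also bounds $\langle R\rangle(J)$.

As $s_1\downarrow s_0$, both $D$ and $Q_\omega(\ph;I)$ tend to $0$, the latter by \eqref{P3}. So $\langle R\rangle(I)\le\mu/2$ if $I$ is short. Since $e(s_0)=0$ and $h(s_0)=0$, we also have $\mu\le\langle R\rangle(I)$. This is a contradiction.
\end{proof}

\begin{proposition}\label{closure}
Let $g$ be $\C^1$. Let $\ph_{0,k}:[0,1]\to[a,b]$ be increasing and equi-Lipschitz, and let $(\ph_k)$ be a tight sequence of paths, each of bounded variation. Assume that $(\ph_{0,k},\ph_k)\to(\ph_0,\ph)$ uniformly, and that
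$$S[\ph_k]\to S[\ph]+A\quad\text{pointwise}$$
for an area control $A$. Let $y_k$ solve \eqref{ST} for $(\ph_{0,k},\ph_k,0)$. Then a subsequence of $(y_k)$ converges uniformly to a solution of \eqref{ST} for $(\ph_0,\ph,A)$.
\end{proposition}

\begin{proof}
Note that $Q(\ph)<\infty$ by lower semicontinuity.

\emph{Step 1: compactness.} Put $R_k(J):=\Delta_Jy_k-g(y_k(J^-))\Delta_J\ph_k$. The function $\langle R_k\rangle$ is finite, because $y_k$ and $\ph_k$ have bounded variation. Since $|\Delta_Jg(y_k)|\le C|\Delta_J\ph_k|+C\langle R_k\rangle(J)$, estimate \eqref{int} gives
$$\langle R_k\rangle(J)\le C\big[|J|+Q(\ph_k;J)+\langle R_k\rangle(J)\osc_J\ph_k\big].$$
By equicontinuity there is $\eta_0>0$, independent of $k$, such that
\begin{equation}\label{apriori}
\langle R_k\rangle(J)\le C\big[|J|+Q(\ph_k;J)\big]\quad\text{if }|J|\le\eta_0 .
\end{equation}
Thus $(y_k)$ is equicontinuous, and along a subsequence $y_k\to y$ uniformly.

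The limit satisfies \eqref{dom} with the superadditive function $\rho(J)=C\big(|J|+\liminf_kQ(\ph_k;J)\big)$. For $|J|\le\eta_0$ this follows from \eqref{apriori}. For longer intervals it follows from the boundedness of $y$.

\emph{Step 2: the drift.} For a constant $c\in\R^n\times\R^m$,
$$\int_JF(\ph_{0,k},c)\,\ph_{0,k}'\,dr=\int_{\ph_{0,k}(J)}F(t,c)\,dt\ \longrightarrow\ \int_JF(\ph_0,c)\,\ph_0'\,dr .$$
Approximate $(y,\ph)$ uniformly by step functions, and use that $F$ is Lipschitz in $(x,u)$. It follows that the drift integral of $y_k$ converges to that of $y$.

\emph{Step 3: second-order expansion.} Below, $\eps(\eta)$ denotes quantities that tend to $0$ with $\eta$, uniformly in $k$. For $|J|\le\eta\le\eta_0$, let $h$ be the matrix on $J$ with columns
$$h_\beta(r):=g_\beta(y_k(r))-g_\beta(y_k(J^-))-(Dg_\beta\,g)(y_k(J^-))\big(\ph_k(r)-\ph_k(J^-)\big).$$
For $I\subset J$ we have
$$\Delta_Ig_\beta(y_k)=\Gamma\,\big[g(y_k(I^-))\Delta_I\ph_k+R_k(I)\big],$$
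where $\Gamma$ is the average of $Dg_\beta$ on the segment from $y_k(I^-)$ to $y_k(I^+)$. The $y_k$ are equicontinuous, and $g$, $Dg$ are uniformly continuous. Therefore
$$|\Delta_Ih|\le\eps(\eta)|\Delta_I\ph_k|+C\langle R_k\rangle(I).$$
By \eqref{int} and \eqref{apriori}, $|\int_Jh\,d\ph_k|\le\eps(\eta)\big(|J|+Q(\ph_k;J)\big)$.

Now sum over a partition $(J_i)$ of $[0,s]$ of mesh at most $\eta$. Up to an error $\eps(\eta)$, the integral $\int_0^sg(y_k)\,d\ph_k$ equals
$$\sum_ig(y_k(J_i^-))\Delta_{J_i}\ph_k+\sum_i\sum_{\alpha,\beta}(Dg_\beta\,g_\alpha)(y_k(J_i^-))\,X[\ph_k]_{\alpha\beta}(J_i).$$
First let $k\to\infty$. By \eqref{X}, $X[\ph_k](J_i)\to X[\ph](J_i)+\Delta_{J_i}A$. Then let $\eta\to0$. By \eqref{X} and \eqref{P3}, $\sum_i|X[\ph](J_i)|\to0$. We obtain
$$\lim_k\int_0^sg(y_k)\,d\ph_k=\int_0^sg(y)\,d\ph+\sum_{\alpha,\beta}\int_0^s(Dg_\beta\,g_\alpha)(y)\,A'_{\alpha\beta}\,dr .$$
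Since $A$ is skew-symmetric, the last sum is the bracket term of \eqref{ST}.
\end{proof}

\subsection{From limit solutions to graph completions}

\begin{proof}[Proof of Theorem \ref{critical}{\rm(i)}]
Let $(u_k,x_k)\to(u,x)$ pointwise, with $(x_k)$ equibounded and $b-a+Q(u_k)\le L$. Cut off $F$ and $g$ away from the ranges of the $x_k$. Define
$$\sigma_k(t):=\frac{t-a+Q(u_k;[a,t])}{b-a+Q(u_k)} .$$
For $t<t'$ one has $T_\delta(u_k;[a,t'])\le T_\delta(u_k;[a,t])+\Var(u_k;[t,t'])$. Also $T_\delta(u_k)=0$ for $\delta\ge\diam U$. So $\sigma_k$ is continuous, and it is an increasing homeomorphism of $[a,b]$ onto $[0,1]$. Put
$$\ph_{0,k}:=\sigma_k^{-1},\qquad\ph_k:=u_k\circ\ph_{0,k},\qquad y_k:=x_k\circ\ph_{0,k}.$$
Then $\ph_{0,k}$ is $L$-Lipschitz, and $y_k$ solves \eqref{ST} for $(\ph_{0,k},\ph_k,0)$. Superadditivity gives $Q(\ph_k;J)\le L|J|$, so $(\ph_k)$ is tight.

By the theorems of Ascoli and Helly, we may assume that $(\ph_{0,k},\ph_k)\to(\ph_0,\ph)$ uniformly, that $S[\ph_k]$ converges uniformly, and that $\sigma_k\to\sigma$ pointwise. Lower semicontinuity gives $Q(\ph;J)\le L|J|$. Define
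$$A:=\lim_kS[\ph_k]-S[\ph].$$
It is skew-symmetric by \eqref{sym}. By \eqref{X},
$$|\Delta_JA|=\lim_k\big|X[\ph_k](J)-X[\ph](J)\big|\le CL|J| .$$
So $A$ is an area control. By Proposition~\ref{closure}, a subsequence of $(y_k)$ converges uniformly to a solution $y$ of \eqref{ST}. Finally $\sigma(a)=0$, $\sigma(b)=1$, and for every $t$
$$(t,u(t),x(t))=\lim_k(\ph_{0,k},\ph_k,y_k)(\sigma_k(t))=(\ph_0,\ph,y)(\sigma(t)).$$
This proves (i).
\end{proof}

\begin{proof}[Proof of the ``only if'' part of Theorem \ref{sub}]
Condition \eqref{Y} implies $\int_0^1\lambda\,dr<\infty$. If $\|u_k\|_\Phi\le\kappa$, then $T_\delta(u_k)\le\kappa\lambda(\delta/\kappa)$ by \eqref{P4}. So $Q(u_k)$ is bounded, and the preceding construction applies. The paths $\ph_k$ satisfy the same bounds as the $u_k$. Hence $A=0$ by Lemma~\ref{nodefect}, and $\|\ph\|_\Phi\le\kappa$ by lower semicontinuity.
\end{proof}

\subsection{From graph completions to limit solutions}

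We approximate the clock, the path and the area separately. The first lemma is essentially \cite[Theorem 5.1]{AR}; we include a short proof.

\begin{lemma}\label{clock}
Let $\sigma$ be a clock for $(\ph_0,\ph)$. There are piecewise affine increasing homeomorphisms $\sigma_k:[a,b]\to[0,1]$ converging pointwise to $\sigma$, whose inverses are equi-Lipschitz and converge uniformly to $\ph_0$.
\end{lemma}

\begin{proof}
If $\ph_0$ is $L$-Lipschitz, then $\sigma(t')-\sigma(t)\ge(t'-t)/L$ for $t<t'$. Take nested finite sets $P_k\supset\{a,b\}$ whose union is dense and contains the discontinuities of $\sigma$. Let $\sigma_k$ interpolate $\sigma$ affinely on $P_k$. Convergence is clear on $\bigcup_kP_k$, and at continuity points it follows by monotonicity. The inverse of $\sigma_k$ is $L$-Lipschitz and agrees with $\ph_0$ on $\sigma(P_k)$. By monotonicity it differs from $\ph_0$ by at most the mesh of $P_k$.
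\end{proof}

\begin{lemma}\label{interp}
Let $\psi$ agree with a map $w$ at the points of a partition. Suppose that $\Var(\psi;J)\le M|\Delta_Jw|$ on each cell $J$, where $M\ge1$. Then
$$T_\delta(\psi)\le3M\,T_{\delta/(3M)}(w),\qquad\|\psi\|_\Phi\le3M\|w\|_\Phi .$$
\end{lemma}

\begin{proof}
It suffices to show that $\Var_\Psi(\psi/(3M))\le\Var_\Psi(w)$ for every $\Psi$ as in Subsection~\ref{notation}. Split each interval of a nonoverlapping family into at most three pieces, each of which has both ends at partition points or lies in one cell. By convexity, the sum to be estimated is at most $\frac13\sum\Psi(|\Delta_I\psi|/M)$, taken over the pieces $I$.

The pieces of the first kind contribute at most $\Var_\Psi(w)$ to $\sum\Psi(|\Delta_I\psi|/M)$. Since $\Psi(r)+\Psi(r')\le\Psi(r+r')$, the pieces inside a cell $J$ contribute at most $\Psi(|\Delta_Jw|)$. So the sum to be estimated is at most $\frac23\Var_\Psi(w)$.
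\end{proof}

A \emph{unit loop} is a Lipschitz map $\zeta:[0,1]\to\R^2$ with
$$\zeta(0)=\zeta(1)=0,\qquad\int_0^1\zeta_1\,d\zeta_2=1,\qquad Q(\zeta)\le32 .$$
By \eqref{P1}, $\sup|\zeta|\le8$. A circle through $0$ of area $1/N$, run $N$ times counterclockwise, has $Q\le4$. So there are unit loops of arbitrarily small diameter.

Let $A$ be an area control, $\zeta$ a unit loop, and $J_i:=[\frac{i-1}k,\frac ik]$ for $1\le i\le k$. We define a Lipschitz path $c=c[A,k,\zeta]$. It vanishes outside the third quarters of the cells. On the third quarter of $J_i$ it runs successively, for all $\alpha<\beta$, through the loops
$$|\Delta_{J_i}A_{\alpha\beta}|^{1/2}\big(\zeta_1\mathbf e_\alpha+\sgn(\Delta_{J_i}A_{\alpha\beta})\,\zeta_2\mathbf e_\beta\big),$$
where $(\mathbf e_\alpha)$ is the canonical basis of $\R^m$.

\begin{lemma}\label{loops}
One has $\Delta_{J_i}S[c]=\Delta_{J_i}A$ for all $i$. With $C$ depending only on $m$ and $A$,
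$$\sup|c|\le Ck^{-1/2}\sup|\zeta|,\qquad\|c\|_\Phi\le Ck^{1/2}\|\zeta\|_\Phi,\qquad Q(c;J)\le C\big(|J|+\tfrac1k\big).$$
\end{lemma}

\begin{proof}
The loop with indices $\alpha<\beta$ contributes $\Delta_{J_i}A_{\alpha\beta}$ to the entry $(\alpha,\beta)$ of $S[c]$, its opposite to the entry $(\beta,\alpha)$, and nothing to the others. The first two bounds follow from $|\Delta_{J_i}A|\le C/k$ and the triangle inequality.

All the loops are based at $0$. So each increment of $c$ is a sum of at most two increments, each taken within a single loop. Hence $T_\delta(c;J)$ is at most the sum of $T_{\delta/2}$ over the loops in the cells that meet $J$. By \eqref{P2}, $Q(c;J)\le64\sum|\Delta_{J_i}A_{\alpha\beta}|$, summed over these loops. This gives the third bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{critical}{\rm(ii)}]
Let $x=y\circ\sigma$, where $y$ solves \eqref{ST} for $(\ph_0,\ph,A)$ and $Q(\ph)<\infty$. Cut off $F$ and $g$ away from the range of $y$. We construct $\ph_k=\psi_k+\chi_k+c_k$ on each cell $J_i=[\frac{i-1}k,\frac ik]$ as follows.
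\begin{itemize}
\item On the first quarter, $\psi_k$ follows a Whitney arc from $\ph(J_i^-)$ to $\ph(J_i^+)$. It is constant on the rest of the cell.
\item $\chi_k$ vanishes on the first quarter. On the second, $\psi_k+\chi_k$ follows an arc in $U$ of length at most $k^{-2}$ from $\ph(J_i^+)$ to an interior point of $U$. It rests there on the third quarter, and returns along the same arc on the fourth. Such an arc exists by the two assumptions on $U$.
\item $c_k=c[A,k,\zeta_k]$, where the unit loop $\zeta_k$ is so small that $\ph_k$ takes values in $U$.
\end{itemize}
Each $\ph_k$ is absolutely continuous, and both $\psi_k$ and $\ph_k$ converge uniformly to $\ph$.

By Lemmas~\ref{interp} and~\ref{nodefect}, $(\psi_k)$ is tight and $S[\psi_k]\to S[\ph]$. Since $\Var\chi_k\le2/k$, formulas \eqref{P1}, \eqref{P2} and Lemma~\ref{loops} give
$$Q(\ph_k;J)\le3Q(\psi_k;J)+C\big(|J|+\tfrac1k\big).$$
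For each fixed $k$, $Q(\ph_k;J)\to0$ as $|J|\to0$, by \eqref{P1}. So $(\ph_k)$ is tight.

The contributions of the second and fourth quarters to $S[\ph_k]$ cancel. On the third quarter, $\ph_k$ is a translate of the closed path $c_k$. Therefore $S[\ph_k]=S[\psi_k]+A$ at the points $i/k$. By equicontinuity, $S[\ph_k]\to S[\ph]+A$ everywhere.

Take $\sigma_k$ from Lemma~\ref{clock}, and let $y_k$ solve \eqref{ST} for $(\sigma_k^{-1},\ph_k,0)$. By Propositions~\ref{closure} and~\ref{unique}, $y_k\to y$ uniformly. In particular the cutoff is inactive for large $k$. The inputs $u_k:=\ph_k\circ\sigma_k$ belong to $AC([a,b];U)$, and $Q(u_k)=Q(\ph_k)$ is bounded. For large $k$ their Carath\'eodory solutions are $x_k=y_k\circ\sigma_k$. These are equibounded, and $(u_k,x_k)\to(\ph,y)\circ\sigma=(u,x)$ pointwise.
\end{proof}

\begin{proof}[Proof of the ``if'' part of Theorem \ref{sub}]
Choose $\kappa\ge\max\{1,\diam U,\|\ph\|_\Phi\}$. By \eqref{P4}, and since $\omega'$ is decreasing,
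$$Q_\omega(\ph)\le\kappa\int_0^\kappa\lambda(\delta/\kappa)\,\omega'(\delta)\,d\delta\le\kappa^2\int_0^1\lambda\,d\omega<\infty .$$
So $Q(\ph)<\infty$, and Proposition~\ref{unique} applies with $A=0$. Repeat the preceding proof with $\ph_k:=\psi_k$, which needs no interior point of $U$. Lemma~\ref{interp} gives $\|u_k\|_\Phi\le3M\|\ph\|_\Phi$.
\end{proof}

\section{Proofs of Theorems \ref{free}, \ref{sharp} and \ref{looping}}\label{proofs2}

\subsection{Proof of Theorem \ref{free}}

We need loops that are small in $\Phi$-variation and at the same time bounded in $Q$. The second property allows us to use Proposition~\ref{closure}.

\begin{lemma}\label{lacunary}
If $\Phi$ is supercritical, there are unit loops with arbitrarily small $\|\zeta\|_\Phi$.
\end{lemma}

\begin{proof}
Since $\int_0^1\lambda=\infty$, we have $\lambda(0+)=\infty$. Put $r_0:=\Phi^{-1}(1)$. Let $r_{j+1}$ be the largest of the numbers $2^{-i}r_j$, $i\ge1$, at which $\lambda\ge2\lambda(r_j)$. Write $\ell_j:=\lambda(r_j)$. By maximality, $\lambda\le2\ell_j$ on $[2r_{j+1},r_j]$. Hence
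$$\int_{r_{j+1}}^{r_j}\lambda\le r_{j+1}\ell_{j+1}+2r_j\ell_j,\qquad\text{and so}\qquad\sum_jr_j\ell_j=\infty .$$
The numbers $1/\Phi(r_j)=\ell_j/r_j\ge1$ at least quadruple at each step. So the integers $n_j:=\lceil1/\Phi(r_j)\rceil$ are distinct, and $\ell_j\le n_jr_j\le2\ell_j$.

Identify $\R^2$ with $\mathbb C$ and set
$$w(s):=\sum_{j=0}^Nr_j\big(e^{2\pi\mathrm in_js}-1\big).$$
By orthogonality,
$$Z_N:=\int_0^1w_1\,dw_2=\pi\sum_{j\le N}n_jr_j^2\ge\pi\sum_{j\le N}r_j\ell_j\longrightarrow\infty .$$
Estimate the terms of index at most $j$ by their derivatives, and the others by their amplitudes. This gives
\begin{equation}\label{split}
|\Delta_Jw|\le8\pi\ell_j|J|+4r_{j+1}\qquad\text{for all }j\ge0 .
\end{equation}

Given a nondegenerate $J$, let $r:=\Phi^{-1}(|J|)$, and choose $j$ with $r_{j+1}<r\le r_j$. Then $\ell_j|J|\le\lambda(r)|J|=r$, so $|\Delta_Jw|\le30\,\Phi^{-1}(|J|)$. Therefore $\|w\|_\Phi\le30$.

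By \eqref{split} again, $T_\delta(w)\le8\pi\ell_j$ for $\delta\ge4r_{j+1}$. Also $T_\delta(w)\le\Var w\le8\pi\ell_N$ for all $\delta$, and $T_\delta(w)=0$ for $\delta\ge4r_0$. Thus
$$Q(w)\le32\pi\sum_{j\le N}r_j\ell_j\le32Z_N .$$
So $\zeta:=Z_N^{-1/2}w$ is a unit loop with $\|\zeta\|_\Phi\le30Z_N^{-1/2}$.
\end{proof}

Call $G(t,x,z)$ a \emph{drift} if it is Borel, and locally bounded and locally Lipschitz in $(x,z)\in\R^n\times\R^m$, uniformly in $t$. Call a smooth field $B$ \emph{free} if the following holds for every drift $G$, every $w\in L^\infty$, every $\eps>0$, and every solution $x$ on $[a,b]$ of
$$\dot x=G(t,x,0)+w(t)B(x).$$
There is a Lipschitz map $z$, with $z(a)=0$ and $\|z\|_\Phi<\eps$, such that the solution of
$$\dot{\tilde x}=G(t,\tilde x,z)+g(\tilde x)\dot z,\qquad\tilde x(a)=x(a),$$
exists on $[a,b]$ and satisfies $\sup|\tilde x-x|<\eps$. By \eqref{P4}, such a $z$ is also uniformly small.

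\medskip
\emph{Step 1: $[g_\alpha,g_\beta]$ is free for $\alpha<\beta$.} Cut off $G$ and $g$ away from the range of $x$. Let $\ph_0(s):=a+(b-a)s$. Define
$$A_{\alpha\beta}(s)=-A_{\beta\alpha}(s):=\int_a^{\ph_0(s)}w\,dt,$$
and let the other entries of $A$ vanish. Put $\ph_k:=c[A,k,\zeta_k]$, where $\zeta_k$ is a unit loop with $\|\zeta_k\|_\Phi\le1/k$.

By Lemma~\ref{loops}, $(\ph_k)$ is tight, $\ph_k\to0$ uniformly, $S[\ph_k]\to A$, and $\|\ph_k\|_\Phi\to0$. Apply Proposition~\ref{closure} with $G$ in place of $F$. The limit equation has $\ph=0$, so it is an ordinary differential equation, and its unique solution is $x\circ\ph_0$. Hence $z=\ph_k\circ\ph_0^{-1}$ has the required properties for large $k$.

\medskip
\emph{Step 2: if $B$ is free, so is $[g_\gamma,B]$.} Let $x$ solve $\dot x=G(t,x,0)+w\,[g_\gamma,B](x)$. By continuous dependence on $w$ in $L^1$, we may assume $w\in\C_c^\infty(]a,b[)$.

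Let $s_k(t):=\sin k(t-a)$ and $\nu_k:=\|s_k\|_\Phi$. For each $K>0$,
$$\Var_\Phi(Ks_k/k)\le\frac{K(b-a)}{\lambda(2K/k)}\longrightarrow0 .$$
So $\nu_k=o(k)$. Set
$$\eps_k:=(k\nu_k)^{-1/2},\qquad p_k:=\eps_ks_k,\qquad q_k(t):=-\frac{2w(t)\cos k(t-a)}{k\eps_k}.$$
Then $\|p_k\|_\Phi\to0$ and $k\eps_k\to\infty$. Both $p_k$ and $q_k$ vanish at $a$ and tend to $0$ uniformly. The product $-q_k\dot p_k=2w\cos^2k(t-a)$ is bounded and converges weakly$^*$ to $w$.

Consider the equation
\begin{equation}\label{mid}
\dot x_k=G(t,x_k,p_k\mathbf e_\gamma)+g_\gamma(x_k)\dot p_k+B(x_k)\dot q_k,\qquad x_k(a)=x(a).
\end{equation}
Substitute $x_k=e^{q_kB}\circ e^{p_kg_\gamma}(\xi_k)$. For large $k$ these local flows are defined on a fixed compact neighborhood of the range of $x$. Locally uniformly in $\eta$,
$$g_\gamma(e^{qB}\eta)-De^{qB}(\eta)\,g_\gamma(\eta)=-q\,[g_\gamma,B](\eta)+O(q^2).$$
The terms containing $\dot q_k$ cancel, and $q_k\dot p_k$ is bounded. So on that neighborhood \eqref{mid} becomes
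$$\dot\xi_k=G(t,\xi_k,0)-q_k\dot p_k\,[g_\gamma,B](\xi_k)+O(|p_k|+|q_k|),\qquad\xi_k(a)=x(a).$$
The integrals $\int_a^t(-q_k\dot p_k-w)[g_\gamma,B](x)\,dr$ tend to $0$ uniformly in $t$. By Gronwall's lemma, $\xi_k$ exists on $[a,b]$ for large $k$ and converges uniformly to $x$. The same then holds for $x_k$.

Fix a large $k$. Apply the freeness of $B$ to \eqref{mid}, with coefficient $\dot q_k$ and drift
$$G(t,x,p_k(t)\mathbf e_\gamma+z)+g_\gamma(x)\dot p_k(t).$$
This gives a perturbation $\tilde z$, as small as we wish. Then $z=p_k\mathbf e_\gamma+\tilde z$ has the required properties.

\medskip
\emph{Step 3: conclusion.} By the Jacobi identity, each bracket of length $\ge2$ is a linear combination of brackets $[g_{\gamma_1},[g_{\gamma_2},\dots,[g_\alpha,g_\beta]\dots]]$. So we may assume that all the $B_i$ are free. Remove the term $w_1B_1$ by using the drift
$$F(t,x,u(t)+z)+g(x)\dot u(t)+\sum_{i\ge2}w_i(t)B_i(x).$$
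The result is an equation of the original form, with input $u+z$ and one bracket fewer. For small $z$, the new input is still Lipschitz with values in the interior of $U$. After $N$ such steps we reach \eqref{E}. The total change is arbitrarily small, in $\|\cdot\|_\Phi$ for the input and uniformly for the trajectory. \qed

\subsection{Proof of Theorem \ref{sharp}}

\begin{lemma}\label{constant}
Let $u\equiv\bar u$ be constant, and let $x$ be a continuous g.c. solution without area, for any completion of $u$. Then $x$ is the Carath\'eodory solution of $\dot x=F(t,x,\bar u)$, $x(a)=\bar x$.
\end{lemma}

\begin{proof}
Let $x=y\circ\sigma$, and let $\Sigma$ be the closure of $\sigma([a,b])$. By continuity, $\ph=\bar u$ and $y=x\circ\ph_0$ on $\Sigma$. Call the closure of a component of $[0,1]\setminus\Sigma$ a \emph{gap}. On a gap $J$ the map $\ph_0$ is constant, because it is increasing and $\ph_0\circ\sigma$ is the identity. Hence $\Delta_Jy=0$, and \eqref{ST} gives $\int_Jg(y)\,d\ph=0$.

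Fix $s\in\Sigma$ and $\eta>0$. Only finitely many gaps in $[0,s]$ are longer than $\eta$. Partition them with mesh at most $\eta$, so finely that their total Riemann sum has norm less than $\eta$. The rest of $[0,s]$ can be partitioned by points of $\Sigma$ with mesh at most $2\eta$, and these cells contribute $0$. Letting $\eta\to0$ gives $\int_0^sg(y)\,d\ph=0$.

Since $\ph_0'=0$ off $\Sigma$, we conclude that
$$x(t)=\bar x+\int_0^{\sigma(t)}F(\ph_0,x\circ\ph_0,\bar u)\,\ph_0'\,dr=\bar x+\int_a^tF(r,x(r),\bar u)\,dr$$
for every $t$.
\end{proof}

The implication (ii)$\Rightarrow$(i) is Theorem~\ref{sub} with $\omega(r)=r$.

Now let $\Phi$ be supercritical. Choose $\bar u$ in the interior of $U$, and $\bar x$ with $[g_\alpha,g_\beta](\bar x)\ne0$. For small $\eps>0$, the solution of
$$\dot x=F(t,x,\bar u)+\mathbf 1_{[a,a+\eps]}(t)\,[g_\alpha,g_\beta](x),\qquad x(a)=\bar x,$$
exists on $[a,b]$. By Theorem~\ref{free}, it is a $\Phi$-simple limit solution for $u\equiv\bar u$. By Lemma~\ref{constant}, it is not a g.c. solution without area. So (i) fails. \qed

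\subsection{Proof of Theorem \ref{looping}}

The change of coordinates in (F) preserves boundedness and all the notions in Definition~\ref{limdef}.

\medskip
\emph{Necessity.} Fix $\tau$, and write \eqref{loop} at $t=\tau$ for the approximating pairs $(u_k,x_k)$. These pairs are equibounded, and they converge in $L^1$ and at $a$ and $\tau$. So the identity passes to the limit, and $x$ is a looping solution. A simple limit solution is bounded, and $(u,x)$ is a pointwise limit of continuous maps. In case (iii), $\|u\|_\Phi<\infty$ by lower semicontinuity.

\medskip
\emph{Sufficiency.} Let $x$ be a looping solution. Put $P:=\{a,\tau\}$ in case (i), and $P:=[a,b]$ in cases (ii) and (iii). We first choose equibounded Lipschitz maps $\hat u_k:[a,b]\to U$ and $\hat x_k^2:[a,b]\to\R^{n_2}$ that converge to $u$ and $x^2$ in $L^1$ and at each point of $P$.
\begin{itemize}
\item In case (i), mollify and then correct the values near $a$ and $\tau$. This is possible because $U$ is convex.
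\item In case (ii), start from continuous maps that converge pointwise. Approximate them uniformly by Lipschitz maps, and project onto $U$ and onto a large ball.
\item In case (iii), choose $\hat x_k^2$ as in case (ii). Since $\|u\|_\Phi<\infty$, the map $u$ has one-sided limits, and hence at most countably many discontinuities. Let $\hat u_k$ interpolate $u$ affinely on nested finite sets that contain $a$ and $b$, and whose union is dense and contains these discontinuities. Then $\hat u_k\to u$ everywhere, and $\|\hat u_k\|_\Phi\le3\|u\|_\Phi$ by Lemma~\ref{interp}.
\end{itemize}
Replace $\hat u_k$ by $(1-\frac1k)\hat u_k+\frac1ku_*$, where $u_*$ is an interior point of $U$. Add to $\hat x_k^2$ a constant, tending to $0$, so that $\hat x_k^2(a)=\bar x^2$. The above properties are preserved, and $\hat u_k$ now takes values in the interior of $U$.

By \eqref{loop}, the map $\xi:=E_{-u}(x^1)$ is absolutely continuous and solves
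$$\dot\xi=H\big(t,(E_u(\xi),x^2),u\big).$$
The right-hand side is locally Lipschitz in $(\xi,x^2,u)$, uniformly in $t$. Let $\xi_k$ solve the same equation with $(\hat u_k,\hat x_k^2)$ in place of $(u,x^2)$, starting from $E_{-\hat u_k(a)}(\bar x^1)$. By Gronwall's lemma, $\xi_k$ exists on $[a,b]$ for large $k$ and converges uniformly to $\xi$. So the Lipschitz curves
$$\hat x_k:=\big(E_{\hat u_k}(\xi_k),\hat x_k^2\big)$$
start at $\bar x$, are equibounded, and converge to $x$ in $L^1$ and on $P$.

By construction, the bounded measurable map
$$d_k:=\dot{\hat x}_k-F(t,\hat x_k,\hat u_k)-g(\hat x_k)\dot{\hat u}_k$$
takes values in $\{0\}\times\R^{n_2}$. By (F) and compactness, finitely many brackets $B_i$ of length $\ge2$ span this space at every point of the range of $\hat x_k$. The matrix with columns $B_i^2$ has a continuous right inverse there. Hence $d_k=\sum_iw_iB_i(\hat x_k)$ with $w_i\in L^\infty$.

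Theorem~\ref{free} now gives Lipschitz inputs $u_k:[a,b]\to U$, with Carath\'eodory solutions $x_k$, such that
$$\|u_k-\hat u_k\|_\Phi+\sup|u_k-\hat u_k|+\sup|x_k-\hat x_k|\le1/k .$$
In each of the three cases, $(u_k,x_k)$ is the sequence required by Definition~\ref{limdef}. \qed

\section{Open issues}\label{open}

\subsection{Less regular fields}
Part (i) of Theorem~\ref{critical} holds for $\C^1$ fields. Our proof of part (ii) uses uniqueness for \eqref{ST}, and for this we assume $\C^{1,1}$ regularity. We do not know which solutions of \eqref{ST} give limit solutions when uniqueness fails.

\subsection{Systems without a global factorization}
Theorems~\ref{free} and~\ref{sharp} need no assumption on the rank of the brackets, but Theorem~\ref{looping} needs (F). We have not described the supercritical $\Phi$-simple limit solutions when the factorization is only local or when the rank varies.

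\begin{thebibliography}{99}

\bibitem{AS} A. Agrachev and A. Sarychev, \emph{Control in the spaces of ensembles of points}, arXiv:1907.00905.

\bibitem{AR} M.S. Aronna and F. Rampazzo, \emph{$\mathcal L^1$ limit solutions for control systems}, J. Differential Equations 258 (2015), 954--979.

\bibitem{BR88} A. Bressan and F. Rampazzo, \emph{On differential systems with vector-valued impulsive controls}, Boll. Un. Mat. Ital. B (7) 2 (1988), 641--656.

\bibitem{BR91} A. Bressan and F. Rampazzo, \emph{Impulsive control systems with commutative vector fields}, J. Optim. Theory Appl. 71 (1991), 67--83.

\bibitem{BR94} A. Bressan and F. Rampazzo, \emph{Impulsive control systems without commutativity assumptions}, J. Optim. Theory Appl. 81 (1994), 435--457.

\bibitem{CF} I. Chevyrev and P.K. Friz, \emph{Canonical RDEs and general semimartingales as rough paths}, arXiv:1704.08053.

\bibitem{CKM} I. Chevyrev, A. Korepanov and I. Melbourne, \emph{Superdiffusive limits beyond the Marcus regime for deterministic fast-slow systems}, arXiv:2312.15734.

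\bibitem{Davie} A.M. Davie, \emph{Differential equations driven by rough paths: an approach via discrete approximation}, arXiv:0710.0772.

\bibitem{FS} P.K. Friz and B. Seeger, \emph{Besov rough path analysis}, arXiv:2105.05978.

\bibitem{FV} P.K. Friz and N.B. Victoir, \emph{Multidimensional Stochastic Processes as Rough Paths}, Cambridge University Press, 2010.

\bibitem{Gub} M. Gubinelli, \emph{Controlling rough paths}, J. Funct. Anal. 216 (2004), 86--140.

\bibitem{KJ} J. Kurzweil and J. Jarn\'ik, \emph{Limit processes in ordinary differential equations}, Z. Angew. Math. Phys. 38 (1987), 241--256.

\bibitem{LO} R. Le\'sniewicz and W. Orlicz, \emph{On generalized variations (II)}, Studia Math. 45 (1973), 71--109.

\bibitem{Lo} R.M. \L ochowski, \emph{A new theorem on the existence of the Riemann--Stieltjes integral and an improved version of the Lo\'eve--Young inequality}, arXiv:1403.5413.

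\bibitem{Lyons} T.J. Lyons, \emph{Differential equations driven by rough signals}, Rev. Mat. Iberoamericana 14 (1998), 215--310.

\bibitem{MS1} M. Motta and C. Sartori, \emph{Unbounded variation and solutions of impulsive control systems}, arXiv:1705.01724.

\bibitem{MS2} M. Motta and C. Sartori, \emph{On $\mathcal L^1$ limit solutions in impulsive control}, Discrete Contin. Dyn. Syst. Ser. S 11 (2018), 1201--1218.

\bibitem{SS} O.N. Samsonyuk and M.V. Staritsyn, \emph{Impulsive control systems with trajectories of bounded $p$-variation}, Bull. Irkutsk State Univ. Ser. Math. 19 (2017), 164--177.

\bibitem{SL} H.J. Sussmann and W. Liu, \emph{Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories}, Proc. 30th IEEE Conference on Decision and Control, 1991, 437--442.

\bibitem{Yang} D. Yang, \emph{Notes on area operator, geometric $2$-rough paths and Young integral when $p^{-1}+q^{-1}=1$}, arXiv:1204.0112.

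\bibitem{Young} L.C. Young, \emph{General inequalities for Stieltjes integrals and the convergence of Fourier series}, Math. Ann. 115 (1938), 581--612.

\end{thebibliography}

\end{document}
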